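# THE DYNAMIC ROBBINS–MONRO PROBLEM WITHOUT SIGN OR DESCENT CONDITIONS: AN EXACT DRIFT CRITERION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $k\ge2$, and let $M:R^k\to R^k$ be an unknown Lipschitz function that vanishes at $0$ and is bounded away from zero outside every neighbourhood of $0$. At time $n$ one chooses $X_n$ and observes $M(X_n-\theta_n)$ with a centred error of bounded conditional variance. The root $\theta_n$ follows an unknown nonrandom path with steps $O(\delta_n)$, where $\delta_n$ is known and nonincreasing. Put $d=k-1$ if the Brouwer index of the root is nonzero, as it is when the Jacobian there is nonsingular, and $d=k$ otherwise. Suppose that $n^{1-1/d}\delta_n$ is eventually monotone. We prove that a randomized procedure with $X_n-\theta_n\to0$ almost surely, for all such functions of a given index and all such paths and errors, exists if and only if
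$$\delta_n\log n\to0\qquad\text{and}\qquad\sum_n(n\delta_n)^{-d}=\infty .$$
No condition is placed on the sign of $\langle x,M(x)\rangle$ or on the critical points of $\|M\|^2$, and $M$ may be bounded.

## 1. INTRODUCTION

Dupač [5] adapted the Robbins–Monro procedure [12] to a regression function that is carried along by its moving root. Uosaki [17] and Sorour [14] admitted nonlinear laws of motion. These results need a sign condition of the type
$$\langle x-\theta_n,M_n(x)\rangle>0\qquad(x\ne\theta_n),\tag{1.1}$$
where $M_n$ is the regression function at time $n$. Later tracking bounds use related assumptions: a gain that points towards the root (Belitser and Serra [1]), strong convexity (Cutler, Drusvyatskiy and Harchaoui [4]), or contraction (Khodadadian [10]).

In several dimensions (1.1) is a severe restriction. Ruppert [13] removed it for a fixed root by descending $\|M\|^2$. Sorour [15], whose paper is our starting point, did the same for a moving root. He assumes that the gradient of $\|M\|^2$ is bounded away from zero on every set $\{\varepsilon<\|M\|\le1/\varepsilon\}$, and that the unknown part of the drift is summable.

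We ask how fast the root may move if nothing is assumed that would guide an iteration towards it. Theorem 4.1 gives the exact answer for a translated Lipschitz function with a well separated root, a nonrandom path, and a drift bound with the monotonicity stated in the abstract. The answer depends on the dimension and on the index of the root. For drift $O(n^{-\alpha})$ with $\alpha>0$, the whole class can be tracked exactly when
$$\alpha\ge\frac{k-2}{k-1}\quad(\text{nonzero index}),\qquad\qquad\alpha\ge\frac{k-1}{k}\quad(\text{index zero}).\tag{1.2}$$
Thus nonsingularity of the Jacobian at a single point changes the speed that can be followed globally. We know of no earlier criterion of this kind.

The exponents can be explained as follows. At time $n$ the position of the root is uncertain by about $r=n\delta_n$. A function of index zero may be constant outside a unit ball, so an observation is informative with probability about $r^{-k}$. A function of nonzero index takes every direction on every sphere around the root. It can at worst be constant outside a tube, which an observation meets with probability about $r^{1-k}$.

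Sufficiency for nonzero index is the difficult part. The function moves while it is being sampled. Near the critical speed there is no time to sample even one sphere of radius $r$. Moreover, a tube that we happen to meet need not lead to the root. We use the following alternative.

- Where $M$ is nearly constant along planes, it can be reconstructed from few observations, and its degree can be computed quickly.
- Where this reconstruction fails, $M$ has a feature that reveals $k-1$ components of the drift. Finding one such feature, however far from the root, reduces the search to the neighbourhood of a line.

Several tools are borrowed. Computing the degree from boundary samples, and bisecting with it, go back to Stenger [16] and Kearfott [9]; for the cost see Boult and Sikorski [2] and Chen and Deng [3]. Hirsch, Papadimitriou and Vavasis [7] obtained lower bounds by hiding a root at the end of a tube. These works concern a fixed function observed without noise. We also use the median of means [11], the idea of testing many noisy items at constant average cost [6], and the second moment method of signal detection [8].

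## 2. NOTATIONS AND ASSUMPTIONS

**2.1 :** Throughout, $k\ge2$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, $B(r)$ for the closed ball of radius $r$ about $0$, and $e_1,e_2,\dots$ for the coordinate vectors.

**2.2 :** The function $M:R^k\to R^k$ is Lipschitz, $M(0)=0$, and
$$\inf\{\|M(z)\|:\|z\|\ge\varepsilon\}>0\qquad\text{for every }\varepsilon>0.\tag{2.1}$$
Its *index* $\iota$ is the degree of $M/\|M\|$ on a sphere about $0$. Let $\mathcal M_\iota$ be the class of such functions with index $\iota$. Put $d=k-1$ if $\iota\neq0$, and $d=k$ if $\iota=0$. A nonsingular derivative at $0$ gives $\iota=\pm1$.

**2.3 :** The roots $\theta_n$ are unknown and nonrandom, and
$$\theta_{n+1}=\theta_n+v_n,\qquad\|v_n\|=O(\delta_n).\tag{2.2}$$
The sequence $\delta_n>0$ is known. From some index on, $\delta_n$ is nonincreasing and $\psi_n=n^{1-1/d}\delta_n$ is monotone.

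**2.4 :** A *procedure* chooses $X_n$ from the earlier observations and independent random numbers. It then observes
$$Y_n=M(X_n-\theta_n)+\xi_n,\qquad E_n\xi_n=0,\qquad E_n\|\xi_n\|^2\le\sigma^2.\tag{2.3}$$
Here $E_n$ is the conditional expectation given everything up to the choice of $X_n$. The point $\theta_1$ and the constants in 2.2–2.4 are unknown.

## 3. THE PROCEDURE

In this section we assume $\delta_n\log n\to0$. The procedure consists of a local part, which keeps the root once it is near, and a sequence of searches. The components of a search are assembled in 3.9. All selections are made measurably.

**3.1 : Readings.** A *reading* of order $s$ and accuracy $\varepsilon$ at a point is the coordinatewise median of $s$ successive means. Each mean uses at least $128k\sigma^2\varepsilon^{-2}$ observations at that point.

**Lemma 3.1.** *Suppose that the regression values stay within $\varepsilon/(2\sqrt k)$ of $\mu$ during a reading. Then the reading is within $\varepsilon$ of $\mu$, except on an event of conditional probability at most $e^{-s}$.*

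**Proof :** By Chebyshev's inequality, the noise in one mean exceeds $\varepsilon/(2\sqrt k)$ in norm with conditional probability at most $1/32$. Call the reading *faulty* if this happens for at least half of the means. The probability of this is at most $2^s32^{-s/2}\le e^{-s}$. Otherwise each coordinate of the median is in error by at most $\varepsilon/\sqrt k$. ∎

**3.2 : Scans.** Fix positive integers $Q_n\to\infty$ with $Q_n=O(\log n)$ and $Q_n^{3k+7}\delta_n\log n\to0$.

A *scan* begun at time $n$ from $x$ visits the points of $x+Q_n^{-2}Z^k$ within distance $Q_n$ of $x$, in order of increasing distance from $x$. At each it takes the median of $\lceil3\log n\rceil$ means of $Q_n^5$ observations. It *succeeds*, and stops, at the first point where this reading has norm at most $1/Q_n$.

After a success, any search in progress is abandoned and a new scan starts at once from the point just found. This chain of scans continues until one of them fails.

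**Lemma 3.2.** *Almost surely the following holds. If, for arbitrarily large $n$, a scan begun at time $n$ either succeeds or starts within $Q_n/2$ of $\theta_n$, then $X_n-\theta_n\to0$.*

**Proof :** For large $n$ the readings have accuracy $Q_n^{-2}$, and the root moves by $o(Q_n^{-2})$ during the scan. Since $\sum Q_n^{3k}n^{-3}<\infty$, almost surely only finitely many of these readings are faulty.

Let $n$ be large. If $\|x-\theta_n\|\le Q_n/2$, the grid point nearest to $\theta_n$ would give a reading of norm $O(Q_n^{-2})$. So the scan succeeds, and it visits only points within $\|x-\theta_n\|+\sqrt kQ_n^{-2}$ of $x$.

Conversely, a successful scan stops at a point $x'$ with $\|M(x'-\theta_n)\|\le2/Q_n$. By (2.1), $x'$ is within $o(1)$ of the root. Hence one sufficiently late success is followed by successes for ever, and the distance from the visited points to the root tends to zero. ∎

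**3.3 : Stages.** Put $N_i=2^{4^i}$. Stage $i$ is the time interval $[N,N^4)$, where $N=N_i$. If no chain of scans is running at time $N$, a search begins. A search is abandoned if one of its instructions cannot be carried out in the time allotted. At unused times $X_n=0$.

The search first draws an integer $q\ge1$ with probability $2^{-q}$. Call $q$ *adequate* if it bounds $\sigma$, $\|\theta_1\|$, $\sup_n\|v_n\|/\delta_n$ and the Lipschitz constant of $M$, and if $\|M(z)\|\ge1/q$ for $\|z\|\ge1$. All large $q$ are adequate. The search acts as if its $q$ were adequate.

It multiplies lengths by $\rho=\Lambda q^2$ and observations by $\Lambda q$, where $\Lambda=\Lambda(k)\ge\sqrt k+3$. For $k\ge3$ this constant is specified in 3.8. In the new units,
$$M\text{ is 1-Lipschitz},\qquad\|M(z)\|\ge\Lambda\quad\text{for }\|z\|\ge\rho.\tag{3.1}$$
Scans always use the original units.

From now on $q$ is fixed and adequate, and $N$ is large. The positive constants $C,c$ depend only on $k$, $q$ and $\{\delta_n\}$, so they are known to the search. Unless stated otherwise, a reading has accuracy $1$ and order $\lceil5\log N\rceil$. The probability that some reading of this order in the stage is faulty is at most $1/N$. Deterministic assertions below assume that none is faulty.

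A *capture* is the start of a scan within distance $C$ of the root.

**3.4 : The degree of a moving function.** Suppose $\iota\ne0$. Let $r\ge10\rho$ be an integer, and let $\Gamma_r$ be the boundary of $[-r,r]^k$. Triangulate $\Gamma_r$ with lattice vertices, so that each simplex lies in a unit cube.

Given vectors $V(y)$ at the lattice points of $\Gamma_r$, extend $V$ affinely to each simplex. The *degree test* is *positive* if $V$ has no zero and $V/\|V\|$ has nonzero degree. Otherwise it is *negative*.

**Lemma 3.3.** *Suppose there are points $x,\theta$ and times $t(y)$ such that, for lattice points $y,y'$ of $\Gamma_r$,*

i) $\|V(y)-M(x+y-\theta_{t(y)})\|\le\Lambda-\sqrt k-2$;

ii) $\|\theta_{t(y)}-\theta_{t(y')}\|\le1$ *whenever* $\|y-y'\|_\infty\le1$;

iii) $\|\theta_{t(y)}-\theta\|\le r/10$.

*Then the test is positive if $\|x-\theta\|_\infty\le0.8r$, and negative if $\|x-\theta\|_\infty\ge1.2r$.*

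**Proof :** Let $\Theta$ be the piecewise affine extension of $y\mapsto\theta_{t(y)}$. By i), ii) and (3.1),
$$\|V(y)-M(x+y-\Theta(y))\|\le\Lambda-1\qquad(y\in\Gamma_r).$$
In both cases, iii) shows that $x+y-(1-s)\Theta(y)-s\theta$ has norm at least $r/10\ge\rho$ for $0\le s\le1$. By (3.1), $V$ is therefore homotopic without zeros to $M(x+y-\Theta(y))$, and then to $M(x+y-\theta)$. The last map has degree $\iota$ in the first case and $0$ in the second. ∎

**Lemma 3.4.** *Let $\iota\ne0$ and $r\ge1$. Suppose that $\|x-\theta_t\|_\infty\le r$, and that from time $t$ on the speed of the root is at most $c_0r^{2-k}/\log N$, where $c_0$ is a sufficiently small constant. Then $Cr^{k-1}\log N$ steps suffice to find a point within distance $C$ of the current root. This also holds if only every second time may be used.*

**Proof :** If $r\le40\rho$, take $x$. Otherwise put $r'=\lceil r/4\rceil$. Perform a test of size $r'$ about each of the $9^k$ points of $x+r'\{-4,\dots,4\}^k$. In each test, read the lattice points $y$ in order of increasing coordinate sum.

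Each value of the sum occurs at $O(r^{k-2})$ points of $\Gamma_{r'}$, and the sums of neighbouring points differ by at most $k$. So neighbours are read within $Cr^{k-2}\log N$ steps of each other. All the tests together take $Cr^{k-1}\log N$ steps. For small $c_0$, Lemmas 3.1 and 3.3 therefore apply, with $\theta=\theta_t$.

One centre is within $r'/2$ of $\theta_t$ in the maximum norm, so some test is positive. When the tests end, the centre of any positive test is within $1.3r'\le r/2$ of the root in that norm. Repeat from such a centre with $r/2$ in place of $r$. The durations form a geometric series. ∎

An *attempt at $(x,r)$* is this bisection followed by a scan from its result. The attempt ends early if some round has no positive test. It always takes at most $Cr^{k-1}\log N+C(\log N)^{3k+6}$ steps. Under the hypotheses of Lemma 3.4 it produces a capture.

**3.5 : Scales and a sieve.** In 3.5–3.8 let $d\ge2$. Put
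$$\psi=\max(1,\psi_1,\dots,\psi_{N^4}),\qquad r_n=C_0\psi n^{1/d}.$$
No search is made if $\psi>\log N$, so assume $\psi\le\log N$. Choose $C_0\ge1$ so that, for $N\le n\le N^3$,
$$\|\theta_t\|\le r_n\quad(t\le2n),\qquad\|v_t\|\le r_n/n\quad(n\le t\le N^4).\tag{3.2}$$

Let $K$ be the largest power of $4$ with $K^{(2k+3)^2}\le N^{1/5}$, and put $h=K^2$. Let $\mathcal N$ be the set of powers of $2$ in $[N,N^2)$. It has $\log_2N$ elements.

An operation is *short* if it takes $O(N^{1/5})$ steps. By (3.2), the root moves less than $N^{-1/4}$ during a short operation. This is of smaller order than every accuracy used below. By Lemma 3.1, all readings in a short operation may thus be referred to the position of the root at its start.

**Lemma 3.5.** *Let $K\le s\le Ch^k$. Let $\mu_1,\dots,\mu_s$ be the current regression values at $s$ given points, and let $g_1,\dots,g_s$ be known real 1-Lipschitz functions. There is a test, called the sieve, which takes at most $Cs$ steps and has the following properties.*

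i) *If all $g_j(\mu_j)\le0$, it raises an alarm with conditional probability $O(N^{-4.5})$.*

ii) *If some $g_j(\mu_j)\ge3$, it raises an alarm with conditional probability at least $0.9$.*

**Proof :** Put $I=\lfloor\frac12\log_2s\rfloor$. In round $i=1,\dots,I$, take a reading of order $i+3$ at each surviving point. Point $j$ survives the round if $g_j$ of its reading exceeds $1$. Stop with an alarm if more than $s2^{-i}$ points survive. After round $I$, read the survivors with order $\lceil5\log N\rceil$, and raise an alarm if any of them survives again.

The cost is at most $C\sum_i(i+3)s2^{-i}+C\sqrt s\log N\le Cs$, so the sieve is short.

In case i), an alarm in round $i$ requires more than $u/2$ faulty readings among at most $u=s2^{1-i}\ge\sqrt s$. This has probability at most $2^ue^{-2u}\le e^{-\sqrt K}$. The final readings contribute at most $2\sqrt sN^{-5}$.

In case ii), the point in question is discarded with probability at most $\sum_{i\ge1}e^{-i-3}+N^{-5}<0.1$. ∎

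An *error* is a faulty reading of order $\lceil5\log N\rceil$, or an alarm in case i). A stage contains an error with probability $O(N^{-1/2})$.

In 3.6–3.8 let $\iota\ne0$ and $k\ge3$, so that $d=k-1$. For $n\in\mathcal N$ write $n'=K^dn$. Since $\log N=K^{o(1)}$, (3.2) gives
$$r_{n'}=Kr_n,\qquad r_n^{k-1}=nK^{o(1)},\qquad\|v_t\|\le K^{-1+o(1)}r_n^{2-k}\quad(n'\le t\le N^4).\tag{3.3}$$
From time $n'$ on, attempts of radius $r_n$ or $2r_n$ therefore satisfy the speed condition of Lemma 3.4. Each takes at most $nK^{o(1)}$ steps.

**3.6 : Reconstruction from few points.** Call $f:R^k\to R^k$ *cylindrical* if it is 1-Lipschitz and invariant under the translations in some two-dimensional subspace. The subspace need not be known.

**Lemma 3.6.** *There are a constant $C_S=C_S(k)$ and a set $S\subset B(Ch)$ with $|S|\le Ch^{k-7/4}$ having the following property. If $f,f'$ are cylindrical, $\lambda\ge1$ and $\|f-f'\|\le\lambda$ on $S$, then $\|f-f'\|\le C_S\lambda$ on $[-h,h]^k$.*

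**Proof :** Any two planes through $0$ have a common complement. By compactness, there is a finite family of orthonormal coordinate systems $(u,w)\in R^{k-2}\times R^2$ such that any two planes are, in one of these systems, graphs $u=Lw$ and $u=L'w$ with $\|L\|,\|L'\|\le C(k)$. Put
$$D=\{jh^{i/4}e_\nu:\ j\in Z,\ |j|\le kh^{1/4},\ 0\le i\le3,\ \nu=1,2\}\subset Z^2.$$
Expansion in the integer base $h^{1/4}$ shows that every $w\in Z^2$ with $\|w\|_\infty\le kh$ is a sum of eight elements of $D$. Let $S$ be the union, over the coordinate systems, of the sets
$$\{(u,w):u\in Z^{k-2},\ \|u\|\le C'h,\ w\in D\},$$
where $C'=C'(k)$ is large.

Choose a system suited to the planes of $f$ and $f'$, and put $g=f-f'$. Then
$$g(u,w+w')=g(u-L'w',w)+g(u-Lw,w')-g(u-Lw-L'w',0),\tag{3.4}$$
because $f$ and $f'$ each satisfy this identity.

As $g$ is 2-Lipschitz, $\|g(u,w)\|\le\lambda+\sqrt k$ for $w\in D$ and all real $u$ with $\|u\|\le C'h-\sqrt k$. Apply (3.4) to pass to sums of two, four and eight elements of $D$. Each application triples the bound and reduces the range of $u$ by at most $C(k)h$. For large $C'$ we obtain $\|g(u,w)\|\le27(\lambda+\sqrt k)$ whenever $\|u\|\le kh$, $w\in Z^2$ and $\|w\|_\infty\le kh$. Rounding $w$ to an integer vector completes the proof. ∎

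Let $T$ be the set of lattice points of $[-h,h]^k$ with at least one zero coordinate. Put $\beta=7+10C_S$, and define the closed set
$$\mathcal E=\Big\{z:\ \max_{y\in S\cup T}\|M(z+y)-f(y)\|\ge\beta\ \text{ for every cylindrical }f\Big\}.$$
This is the set where reconstruction may fail. It is not known to the procedure.

**3.7 : Landmarks.** Put $\kappa=K^{-k}$, $H=K^{2k+3}$ and $\varepsilon=1/H$. The set of approximate periods of $M$ near $z$ is
$$\Pi(z)=\{v\in B(3):\ \|M(z+y+v)-M(z+y)\|\le12\varepsilon\ \text{ for all }y\in B(H)\}.$$
Call $z$ a *landmark* if $\Pi(z)$ lies within distance $\kappa$ of some line through $0$.

**Lemma 3.7.** *There is a test which, applied at $x$ from time $t$, takes at most $Ch^{k-1}$ steps and has the following properties, where $z=x-\theta_t$.*

i) *Barring errors, it raises an alarm only if $z$ is a landmark.*

ii) *If $z\in\mathcal E$, it raises an alarm with conditional probability at least $1/2$.*

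**Proof :** Read the points of $x+S$. If no cylindrical $\hat f$ is within $5$ of all these readings, raise an alarm. Otherwise choose such an $\hat f$ and apply the sieve to $x+T$, with
$$g_y(\mu)=\|\mu-\hat f(y)\|-4-10C_S.$$
The cost is at most $C|S|\log N+C|T|\le Ch^{k-1}$.

Suppose $z\in\mathcal E$, the readings on $x+S$ are not faulty, and $\hat f$ exists. Then $\hat f$ is within $6<\beta$ of $M(z+\cdot)$ on $S$. So $g_y(M(z+y))\ge3$ for some $y\in T$, and ii) follows from Lemma 3.5.

Now suppose $z$ is not a landmark. Let $w_1$ be a longest vector of $\Pi(z)$. Some $w_2\in\Pi(z)$ has distance more than $\kappa$ from the line $Rw_1$. Then $\|w_1\|>\kappa$, and the two vectors span a parallelogram of area at least $\kappa^2$. Let $\pi$ be the orthogonal projection onto the orthogonal complement of their span.

For $y\in S\cup T$ we have $y-\pi y=\alpha_1w_1+\alpha_2w_2$, with $|\alpha_j|\le Ch\kappa^{-2}=o(H)$. Round the $\alpha_j$ to integers. This gives a path of $o(H)$ steps $\pm w_1,\pm w_2$ from $\pi y$ to a point within distance $3$ of $y$. The path stays in $B(H)$, so $M(z+\cdot)$ changes by $o(1)$ along it.

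Thus the cylindrical function $f(y)=M(z+\pi y)$ is within $4$ of $M(z+\cdot)$ on $S\cup T$. In particular $\hat f$ exists, and $\|\hat f-f\|\le10$ on $S$. By Lemma 3.6, $g_y(M(z+y))\le0$ for all $y\in T$. This proves i). ∎

A landmark may slide unnoticed in one direction, and its appearance may change as it slides. The next lemma shows that it can nevertheless be followed.

**Lemma 3.8.** *Let $n\in\mathcal N$ and $\tau_0\in[n,2n)$. Suppose that $x_0$ is known and $z_0=x_0-\theta_{\tau_0}$ is a landmark with $\|z_0\|\le Cr_n$. Starting within $O(N^{1/5})$ steps of $\tau_0$ and using only even times, one can, barring errors, provide at every time $t\in[n',2n')$ a line within distance $C'r_n$ of $\theta_t$.*

**Proof :** A *picture* at $x$, taken at time $t$, is a continuous function within $\varepsilon$ of $M(x-\theta_t+\cdot)$ on $B(H+7)$. It is obtained by interpolating readings of accuracy $\varepsilon/2$ on a grid of mesh $\varepsilon/(2\sqrt k)$. This takes $CH^{2k+2}\log N$ steps and is short.

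Take a picture $F$ at $x_0$, referred to time $\tau_0$. The vectors $v\in B(3)$ satisfying $\|F(y+v)-F(y)\|\le10\varepsilon$ on $B(H)$ belong to $\Pi(z_0)$. Using $F$ alone, we can therefore choose a unit vector $e$ such that they all lie within $\kappa$ of $Re$. Write
$$z=z_0+a(z)e+b(z),\quad b(z)\perp e,\qquad\Phi(z)=\max_{y\in B(H+3)}\|M(z+y)-F(y)\|.$$
Then $\Phi(z_0)\le\varepsilon$. Moreover,
$$\Phi(z),\Phi(\tilde z)\le5\varepsilon,\quad\|z-\tilde z\|\le3\quad\Longrightarrow\quad\|b(z)-b(\tilde z)\|\le\kappa.\tag{3.5}$$
Indeed, for $y\in B(H)$, both $F(y+\tilde z-z)$ and $F(y)$ are within $5\varepsilon$ of $M(\tilde z+y)$.

*The rule.* Put $\tau_i=\tau_0+i\lfloor n/(2r_n)\rfloor$. By (3.2), the root moves by at most $1/2$ between consecutive $\tau_i$. The gaps are much longer than a short operation. Let
$$U=\{u:\ -3\le\langle u,e\rangle\le1,\ \ \|u-\langle u,e\rangle e\|\le1\}.$$
At time $\tau_{i+1}$ take a picture at $x_i$, and put $z'=x_i-\theta_{\tau_{i+1}}$. Comparing this picture with $F$ gives a continuous estimate $\hat\Phi(u)$ of $\Phi(z'+u)$ on $U$, with error at most $\varepsilon$.

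- If some $u\in U$ has $\hat\Phi(u)\le2\varepsilon$, choose such a $u$ with the largest $\langle u,e\rangle$.
- Otherwise choose, among the $u\in U$ with $\hat\Phi(u)\le4\varepsilon$, one with the smallest $\langle u,e\rangle$.

Set $x_{i+1}=x_i+u$ and $z_{i+1}=z'+u$. Call $z_0$, and every $z_j$ chosen by the first clause, a *mark*. Marks have $\Phi\le3\varepsilon$, and all $z_j$ have $\Phi\le5\varepsilon$.

*The invariants.* Let $m$ be the largest value of $a$ at a mark so far. We prove by induction that the rule can be carried out and that the points chosen so far satisfy:

(A) all $a(z_j)$ lie in $[0,m]$, and the values of $a$ at the marks leave no gap longer than $3/2$ in $[0,m]$;

(B) if $|a(z_j)-a(z_l)|\le2$, then $\|b(z_j)-b(z_l)\|\le\kappa$.

These statements imply
$$\|b(z_j)-b(z_l)\|\le\kappa\big(|a(z_j)-a(z_l)|+1\big).\tag{3.6}$$
To see this, join the two points by a shortest chain of intermediate marks, monotone in $a$, with steps at most $2$ in $a$. Any two consecutive steps cover more than $2$. So there are at most $|a(z_j)-a(z_l)|+1$ steps, and (B) applies to each.

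Assume (A) and (B) up to index $i$, and recall that $\|z'-z_i\|\le1/2$. By (A) there is a mark $z_j$ with $a(z_i)-3/2\le a(z_j)\le a(z_i)$. By (B) it lies in $z'+U$, and its estimate is at most $4\varepsilon$. So the rule can be carried out. Under the second clause, $a(z_{i+1})\le a(z_j)\le m$. Under the first, the new mark has $a(z_{i+1})\le m+3/2$.

Next we show that $a(z_{i+1})\ge0$. If $a(z')>3$, this holds at every point of $z'+U$. If $a(z')\le3$, then $a(z')\ge-1/2$, and (3.6) gives $\|b(z')\|\le1/2+5\kappa\le1$. Hence $z_0\in z'+U$. Its estimate is at most $2\varepsilon$, so the first clause applies and gives $a(z_{i+1})\ge0$. This proves (A).

For (B), suppose $|a(z_{i+1})-a(z_j)|\le2$ with $j\le i$. Then $|a(z_i)-a(z_j)|\le11/2$. By (3.6),
$$\|b(z_{i+1})-b(z_j)\|\le3/2+7\kappa\le2.$$
Thus $\|z_{i+1}-z_j\|\le3$, and (3.5) proves (B).

*Conclusion.* By (A) and (3.6), $\|b(z_i)\|\le\kappa(3i/2+1)$. Before time $2n'$ we have $i\le5K^{k-1}r_n$, so $\|b(z_i)\|\le r_n$. Finally,
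$$\theta_{\tau_i}=x_i-a(z_i)e-z_0-b(z_i).$$
The line $x_i+Re$, for the most recently computed $x_i$, therefore has the required property. ∎

**3.8 : A quick degree test.** We now fix
$$\Lambda=\beta+C_S(2\beta+2)+\sqrt k+3.$$
Let $n\in\mathcal N$, and let $\bar r$ be a multiple of $h$ in $[2r_n,3r_n]$.

The *quick test* at $x$, begun at a time $t\in[n',2n')$, runs through the points $p\in hZ^k\cap\Gamma_{\bar r}$ in order of increasing coordinate sum. For each $p$ it reads $x+p+S$, starting at a time $t(p)$ that does not depend on $x$. It then chooses a cylindrical $\hat f_p$ within $\beta+1$ of these readings. If some $\hat f_p$ does not exist, the test is negative.

Otherwise, for each lattice point $y\in\Gamma_{\bar r}$, let $p(y)$ be obtained by rounding the coordinates of $y$ to the nearest multiples of $h$. Then $p(y)\in\Gamma_{\bar r}$ and $y-p(y)\in T$. Apply the degree test to
$$V(y)=\hat f_{p(y)}(y-p(y)).$$

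Say that $x$ *spoils* the test if $x+p-\theta_{t(p)}\in\mathcal E$ for some $p$.

**Lemma 3.9.** *The quick test takes at most $nK^{-3/2+o(1)}$ steps, during which the root moves by $o(r_n)$. Suppose that $x$ does not spoil it and no error occurs. Then it is positive if $\|x-\theta_t\|\le r_n$, and negative if $\|x-\theta_t\|_\infty\ge4r_n$.*

**Proof :** The duration is at most
$$C(r_n/h)^{k-1}|S|\log N\le Cr_n^{k-1}h^{-3/4}\log N=nK^{-3/2+o(1)}.$$
For neighbouring $y,y'$ we have $\|p(y)-p(y')\|_\infty\le h$. The times $t(p(y))$ and $t(p(y'))$ therefore differ by at most
$$C(r_n/h)^{k-2}|S|\log N\le r_n^{k-2}K^{1/2+o(1)}.$$
By (3.3), the root moves by $o(1)$ in this time, and by $o(r_n)$ during the whole test. This gives ii) and iii) of Lemma 3.3, with $\theta=\theta_t$.

If $z=x+p-\theta_{t(p)}\notin\mathcal E$, some cylindrical $f$ is within $\beta$ of $M(z+\cdot)$ on $S\cup T$. Hence $\hat f_p$ exists, and $\|\hat f_p-f\|\le2\beta+2$ on $S$. By Lemma 3.6, $\hat f_p$ is within $\beta+C_S(2\beta+2)$ of $M(z+\cdot)$ on $T$. This gives i), and Lemma 3.3 applies. ∎

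**3.9 : The search in one stage.** There are three cases.

*Case 1: $k=2$ and $\iota\ne0$.* At time $N$ make one attempt at $(0,CN)$, where $C$ is such that $\|\theta_N\|\le CN$.

*Case 2: $\iota=0$.* For each $n\in\mathcal N$ in turn, fill $[n,2n)$ with trials. In a trial, draw $x$ uniformly from $B(2r_n)$ and apply the sieve to $x+\{-h,\dots,h\}^k$, with $g(\mu)=\sqrt k+3-\|\mu\|$ at every point. At the first alarm, stop the trials and start a scan from each of these points in turn.

*Case 3: $k\ge3$ and $\iota\ne0$.* Toss a fair coin to choose between two plans.

**Plan A.** For each $n\in\mathcal N$ in turn, fill $[n,2n)$ with trials. In a trial, draw $x$ uniformly from $B((A+1)r_n)$, where $A=4+3\sqrt k$, and apply the test of Lemma 3.7. At the first alarm, stop the trials and start the rule of Lemma 3.8.

Then make $K$ attempts at the odd times of $[n',2n')$. Before each, cover the points of $B(r_{n'})$ within $C'r_n$ of the current line by at most $CK$ balls of radius $r_n$. Choose one of their centres $x$ uniformly, and make an attempt at $(x,r_n)$.

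**Plan B.** For each $n\in\mathcal N$, make $K^k$ quick tests during $[n',2n')$. Their centres $x$ are drawn independently and uniformly from $B(2r_{n'})$. Follow each of the first $K^{3/2}$ positive tests by an attempt at $(x,2r_n)$.

By (3.3) and Lemma 3.9, the work assigned to $[n',2n')$ takes $o(n')$ steps in either plan, apart from the even times reserved for Lemma 3.8.

## 4. THE MAIN RESULT

**Theorem 4.1.** *Let $k\ge2$, let $\iota$ be an integer, and let $d$ and $\{\delta_n\}$ be as in 2.2 and 2.3. The following are equivalent.*

a) *There is a procedure such that $X_n-\theta_n\to0$ almost surely for every $M\in\mathcal M_\iota$, every nonrandom path satisfying (2.2), and all errors satisfying (2.3).*

b) *$\delta_n\log n\to0$ and $\sum_n(n\delta_n)^{-d}=\infty$.*

*Under b), the procedure of Section 3 has property a). It depends only on $k$, $d$ and $\{\delta_n\}$.*

*If b) fails, there is a bounded $M\in\mathcal M_\iota$ for which no procedure and estimators $\hat\theta_n$ achieve $\hat\theta_n-\theta_n\to0$ almost surely for all these paths. This is so even if $M$ is known and the errors are independent standard normal vectors. For $\iota=1$, this $M$ can be taken to be a real analytic diffeomorphism of $R^k$ onto the open unit ball.*

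**Proof of sufficiency :** Assume b), and fix an adequate $q$. We first consider a search that runs to its end regardless of the outcomes of its scans.

In Case 1 the speed is $O(\delta_N)=o(1/\log N)$. By Lemma 3.4, a capture occurs with probability tending to one.

In Cases 2 and 3 we claim that, if $\psi\le\log N$, then conditionally on the past and on this value of $q$,
$$P(\text{capture in the stage})\ge c\min(1,\psi^{-d}\log N).\tag{4.1}$$
The right side is at least $c(\log N)^{1-d}$. The probability $O(N^{-1/2})$ of an error can therefore be neglected.

*Case 2.* By (3.2), a trial in $[n,2n)$ has $\|x-\theta_t\|\le h$ with conditional probability $(h/2r_n)^k$. One of its points then has $\|M\|\le\sqrt k$, so an alarm follows with probability at least $0.9$. The interval has room for $cn/h^k$ trials. It therefore passes without an alarm with conditional probability at most
$$\exp(-cnr_n^{-k})=\exp(-c'\psi^{-k}).$$
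There are $\log_2N$ such intervals. Barring errors, (3.1) shows that at an alarm one of the tested points is within $\rho$ of the root. The ensuing scans form a short operation, so one of them is a capture. This proves (4.1).

*Case 3.* Call $n\in\mathcal N$ *sparse* if
$$\operatorname{vol}(\mathcal E\cap B(Ar_n))\le c_1h^{k-1}r_n,\tag{4.2}$$
where $c_1=c_1(k)$ is chosen below.

Suppose first that at least a quarter of the elements of $\mathcal N$ are not sparse, and consider Plan A. For such an $n$, a trial has $x-\theta_t\in\mathcal E$ with conditional probability at least $c(h/r_n)^{k-1}$. There is room for $cn/h^{k-1}$ trials. By Lemma 3.7, the interval passes without an alarm with conditional probability at most
$$\exp(-cnr_n^{1-k})=\exp(-c'\psi^{-d}).$$
An alarm therefore occurs with probability at least $1-\exp(-c\psi^{-d}\log N)$.

Barring errors, the alarm is raised at a landmark, and Lemma 3.8 applies. Each of the $K$ attempts then chooses a ball containing the root with conditional probability at least $1/(CK)$. With probability at least $c$ one of them does so, and Lemma 3.4 gives a capture. This proves (4.1) in this situation.

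Suppose instead that fewer than a quarter of the elements are not sparse, and consider Plan B. Since $K^d\le N^{1/4}$, at least three quarters of the $n\in\mathcal N$ have $n'\in\mathcal N$. Each element belongs to at most two pairs $(n,n')$. Hence there is an $n$ for which both $n$ and $n'$ are sparse.

Consider a quick test begun at a time $t\in[n',2n')$. It uses at most $C_1(r_n/h)^{k-1}$ points $p$, where $C_1=C_1(k)$. Given the past, the vectors $p-\theta_{t(p)}$ are fixed, because the path is nonrandom.

Let $m$ be $n$ or $n'$. If $\|x-\theta_t\|\le3r_m$, all the points $x+p-\theta_{t(p)}$ lie in $B(Ar_m)$. Thus (4.2) gives
$$\operatorname{vol}\{x:\ \|x-\theta_t\|\le3r_m,\ x\text{ spoils the test}\}\le C_1c_1r_n^{k-1}r_m.\tag{4.3}$$
Choose $c_1$ so that $C_1c_1=\frac12\operatorname{vol}B(1)$.

Take $m=n$ in (4.3). At least half of the ball $\|x-\theta_t\|\le r_n$ consists of points that do not spoil the test. Each draw gives such a point with conditional probability at least $cK^{-k}$. So with probability at least $c$, one of the $K^k$ draws does. By Lemma 3.9, its test is positive.

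Now take $m=n'$ in (4.3). A draw spoils its test, or has $\|x-\theta_t\|_\infty<4r_n$, with conditional probability at most
$$C\,\frac{r_n^{k-1}r_{n'}+r_n^k}{r_{n'}^k}\le CK^{1-k}.$$
Barring errors, only these draws can give positive tests. Their expected number is at most $CK$, so their number exceeds $K^{3/2}$ with probability $O(K^{-1/2})$.

With probability at least $c$, therefore, an attempt is made at some $(x,2r_n)$ with $x$ within $2r_n$ of the root. By Lemma 3.4 it gives a capture. This completes the proof of (4.1).

*Summation over the stages.* Let $d\ge2$, and write $\psi(i)$ for the value of $\psi$ in stage $i$. If $\psi_n$ is bounded, the right side of (4.1) is bounded away from zero. Otherwise $\psi_n$ is eventually nondecreasing and $\psi(i)=\psi_{N_{i+1}}$ for large $i$. Then
$$\sum_{N_{i+1}\le n<N_{i+2}}(n\delta_n)^{-d}=\sum_{N_{i+1}\le n<N_{i+2}}\frac1{n\psi_n^d}\le C\psi(i)^{-d}\log N_i.$$
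By b), the right sides of (4.1) have an infinite sum. The stages omitted because $\psi(i)>\log N_i$ contribute at most $c\sum_i(\log N_i)^{1-d}<\infty$. So in all three cases the lower bounds for the probability of capture have an infinite sum.

The actual search agrees with the uninterrupted one until a scan succeeds. For this comparison, the uninterrupted search may be continued from that moment with zero noise. Let $G_i$ be the event that a chain of scans is running at time $N_i$, or that stage $i$ contains a successful scan or a capture.

Our fixed $q$ is drawn with probability $2^{-q}$. Hence the conditional probabilities of the $G_i$, given the earlier stages, have an infinite sum. By the conditional Borel–Cantelli lemma, infinitely many $G_i$ occur almost surely. Since $Q_n\to\infty$, Lemma 3.2 gives $X_n-\theta_n\to0$.

**Proof of necessity :** Let the errors be independent standard normal vectors. For $\iota=0$ take
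$$M(z)=\min(\|z\|,1)\,e_1.$$
For $\iota=1$ take
$$M_*(z)=e_1-\frac{2\phi(z)}{\|\phi(z)\|^2},\qquad\phi(z)=(1+e^{z_1},-\sinh z_2,\dots,-\sinh z_k).\tag{4.4}$$

The map $\phi$ is a diffeomorphism onto the half-space $\{y_1>1\}$. Inversion carries this half-space onto a ball, and $M_*$ is an analytic diffeomorphism onto the open unit ball. It vanishes at $0$, so (2.1) holds. Its derivative at $0$ is half the identity, so its index is $1$. The derivative of $\phi$ has operator norm at most $\|\phi\|$. Hence that of $M_*$ has operator norm at most $2/\|\phi\|\le2$. Also,
$$\|M_*(z)-e_1\|^2\le\frac4{1+\sum_{j\ge2}\sinh^2z_j},$$
and the right side is integrable in $(z_2,\dots,z_k)$.

For any other $\iota\ne0$, follow $M_*$ by the map that multiplies the polar angle of the first two coordinates by $\iota$. That map is Lipschitz, preserves norms, fixes $e_1$ and has degree $\iota$.

In every case we have a bounded $M\in\mathcal M_\iota$ with
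$$\sup_x\int_{B(1)}\|M(x-su)-e_1\|^2\,du\le Cs^{-d}\qquad(s\ge1).\tag{4.5}$$
Suppose that some procedure and estimators give $\hat\theta_n-\theta_n\to0$ almost surely for this $M$ and every path satisfying (2.2). We derive a contradiction from each way in which b) can fail.

*The series converges.* Put $s_n=1+\sum_{t<n}\delta_t$, so that $s_n\ge cn\delta_n$. For $u\in B(1)$, the path $\theta_n=s_nu$ satisfies (2.2). Let $P_u$ be the corresponding law of the observations and random numbers. Let $P_*$ be their law when the same procedure receives $Y_n=e_1+\xi_n$.

The Kullback–Leibler divergence over the whole infinite experiment is
$$\mathrm{KL}(P_*\,\|\,P_u)=\tfrac12\sum_nE_*\|M(X_n-s_nu)-e_1\|^2.$$
By (4.5), its integral over $u$ is at most $C\sum s_n^{-d}<\infty$. Hence $P_*\ll P_u$ for almost every $u$. For each such $u$ it follows that $\hat\theta_n-s_nu\to0$ almost surely under $P_*$. As $s_n\ge1$, this cannot hold for two different values of $u$.

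*The sequence $\delta_n\log n$ does not tend to zero.* Choose $a>0$ and large integers $n_i$ with $n_{i+1}>2n_i$ and $\delta_{n_i}\ge a/\log n_i$. Let $m_i=\lceil\lambda\log n_i\rceil$, where $\lambda>0$ is small. The interval $(n_i/2,n_i]$ contains $J_i\ge cn_i/\log n_i$ disjoint blocks of $2m_i+1$ consecutive times.

For each $i$ choose one block uniformly, independently for different $i$. In the chosen block, let the root move from $0$ along $e_1$ for $m_i$ steps at speed $a/\log n_i$, and then return at the same speed. At all other times let it stay at $0$. Every such path satisfies (2.2). The heights of its excursions lie between $a\lambda$ and $2a\lambda$.

Let $P_0$ be the law for $\theta_n\equiv0$, and let $\bar P$ be the mixture over these paths. Let $\ell_{ij}$ be the likelihood ratio, with respect to $P_0$, of an excursion in block $j$ of interval $i$. Under $P_0$, given the history before that block, $\ell_{ij}$ has mean $1$. If $L$ is the Lipschitz constant of $M$, its conditional second moment is at most
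$$\exp\{2m_i(2La\lambda)^2\}\le\sqrt{n_i},$$
provided $\lambda$ is small enough.

The variables $\ell_{ij}-1$ are martingale differences. So $\ell_i=J_i^{-1}\sum_j\ell_{ij}$ has conditional mean $1$ and conditional second moment at most $1+\sqrt{n_i}/J_i$. Since $\sum_i\sqrt{n_i}/J_i<\infty$, the products $\ell_1\cdots\ell_i$ form a martingale bounded in $L^2(P_0)$. They are the likelihood ratios of $\bar P$ up to the times $n_i$, and therefore $\bar P\ll P_0$.

Now $\hat\theta_n\to0$ almost surely under $P_0$, and hence under $\bar P$. But no path in the mixture tends to $0$. This contradiction completes the proof of the theorem. ∎

**Corollary 4.2.** *Let $d\ge2$ and $\delta_n=n^{-\alpha}(\log n)^\gamma$ for large $n$, with $\alpha>0$. Then a) holds if and only if either $\alpha>1-1/d$, or $\alpha=1-1/d$ and $\gamma\le1/d$. If $k=2$ and $\iota\ne0$, then for any nonincreasing $\delta_n$, a) holds if and only if $\delta_n\log n\to0$.*

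**Proof :** In the first case the series in b) is $\sum n^{-d(1-\alpha)}(\log n)^{-d\gamma}$. In the second case $d=1$, and the series always diverges. ∎

This gives (1.2). For example, in $R^3$ one procedure follows the root of every $M$ satisfying 2.2 with a nonsingular derivative at $0$, under any nonrandom drift $O(n^{-1/2}(\log n)^{1/2})$. No procedure does so if the exponent of the logarithm is increased, even for the single known function (4.4).

**Remarks.** The function (4.4) has a nonsingular Jacobian everywhere, so its root is the only critical point of $\|M_*\|^2$. These pointwise properties therefore do not improve the criterion. The function does not satisfy the uniform gradient bound assumed in [15].

A known additive trend in (2.2) can be subtracted from $X_n$ and $\theta_n$. The theorem does not cover the nonlinear laws of motion admitted in [15], or paths that react to the design points. It counts observations only, and we make no claim about the arithmetic cost or the finite sample performance of the procedure.

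## REFERENCES

[1] Belitser, E. and Serra, P. (2013), Online tracking of a predictable drifting parameter of a time series. arXiv:1306.0325.

[2] Boult, T. and Sikorski, K. (1986), Complexity of computing topological degree of Lipschitz functions in n dimensions. J. Complexity 2, 44–59.

[3] Chen, X. and Deng, X. (2008), Matching algorithmic bounds for finding a Brouwer fixed point. J. ACM 55(3), Article 13.

[4] Cutler, J., Drusvyatskiy, D. and Harchaoui, Z. (2023), Stochastic optimization under distributional drift. J. Mach. Learn. Res. 24.

[5] Dupač, V. (1965), A dynamic stochastic approximation method. Ann. Math. Statist. 36, 1695–1702.

[6] Feige, U., Raghavan, P., Peleg, D. and Upfal, E. (1994), Computing with noisy information. SIAM J. Comput. 23, 1001–1018.

[7] Hirsch, M. D., Papadimitriou, C. H. and Vavasis, S. A. (1989), Exponential lower bounds for finding Brouwer fixed points. J. Complexity 5, 379–416.

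[8] Ingster, Yu. I. and Suslina, I. A. (2003), Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer, New York.

[9] Kearfott, B. (1979), An efficient degree-computation method for a generalized method of bisection. Numer. Math. 32, 109–127.

[10] Khodadadian, S. (2026), Stochastic tracking of drifting affine fixed points. arXiv:2610.25699.

[11] Nemirovsky, A. S. and Yudin, D. B. (1983), Problem Complexity and Method Efficiency in Optimization. Wiley, New York.

[12] Robbins, H. and Monro, S. (1951), A stochastic approximation method. Ann. Math. Statist. 22, 400–407.

[13] Ruppert, D. (1985), A Newton-Raphson version of the multivariate Robbins-Monro procedure. Ann. Statist. 13, 236–245.

[14] Sorour, E. (1978), On the convergence of the dynamic stochastic approximation method for stochastic non-linear multidimensional dynamic systems. Kybernetika 14, 28–37.

[15] Sorour, E., A Newton-Raphson version of the multivariate dynamic Robbins-Monro procedure. Military Technical College, Cairo.

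[16] Stenger, F. (1975), Computing the topological degree of a mapping in $R^n$. Numer. Math. 25, 23–38.

[17] Uosaki, K. (1974), Some generalizations of dynamic stochastic approximation processes. Ann. Statist. 2, 1042–1048.
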